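# A Short Proof of Strong Convergence for a Generalized Equilibrium and Fixed Point Iteration in Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a short proof of the theorem of Liu and Zhang on viscosity approximation of a common solution of a monotone generalized equilibrium problem and a nonexpansive fixed point problem in a Hilbert space. If $p$ is the expected limit and $\varepsilon>0$, one weak compactness argument shows that every sufficiently late step satisfies a contraction inequality for $\|x_n-p\|^2-\varepsilon$. The theorem follows by iterating this inequality. The proof needs no preliminary bound on the iterates, no asymptotic regularity and no division into cases. Our assumptions are those of Liu and Zhang, except that their condition $r_{n+1}-r_n\to0$ is not needed.

**Keywords** generalized equilibrium problem; nonexpansive mapping; viscosity approximation; strong convergence.

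**MR(2020) Subject Classification** 47H09; 47H05; 47J25

## 1. Introduction

Let $C$ be a nonempty closed convex set in a real Hilbert space $H$. Given $F:C\times C\to\mathbb R$ and $A:C\to H$, the generalized equilibrium problem asks for a point $z\in C$ with

$$F(z,v)+\langle Az,v-z\rangle\ge0,\quad\forall v\in C. \tag{1.1}$$

We write $EP$ for its solution set, which becomes $EP(F)$ when $A=0$ and $VI(C,A)$ when $F=0$. Let $S:C\to C$ be nonexpansive, that is, $1$-Lipschitz, with fixed point set $\operatorname{Fix}(S)$. The aim is to approximate a point of

$$\Omega=\operatorname{Fix}(S)\cap EP.$$

Takahashi and Takahashi [2] did this for inverse-strongly monotone $A$. Liu and Zhang [1, Theorem 3.1] treated continuous monotone $A$ by means of the iteration (3.1) below. Their proof has six steps. It rests on the properties of equilibrium resolvents [3], an estimate comparing two resolvents [2], Suzuki's lemma [4], Opial's condition [5] and Xu's lemma [6].

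For iterations of this type, Suzuki's lemma can be avoided by the method of Maingé [7]. One bounds the iterates, and then argues separately according to whether $\|x_n-p\|$ is eventually monotone, using Xu's lemma in one case and a specially chosen sequence of indices in the other. Saejung and Yotkaew [8] condensed this analysis into a lemma on real sequences. Aoyama and Kohsaka [9] proved a general viscosity theorem for sequences of quasinonexpansive mappings, and Zhang and Wang [10] removed one of the conditions of [2]. For recent arguments of this kind, see [11, Theorem 4.3] and [12, Lemma 3.1].

The closest antecedent of our argument is the device of moving the dissipated term, divided by $\alpha_n$, into the remainder of Xu's lemma once the iterates are known to be bounded. We recall it from work on Halpern-type proximal methods, such as [13], and have not traced its first occurrence.

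In this paper we prove the theorem of [1] directly from the inequality

$$\|x_{n+1}-p\|^2-\varepsilon\le(1-\gamma_n)\big(\|x_n-p\|^2-\varepsilon\big),\qquad\sum\gamma_n=\infty, \tag{1.2}$$

which holds, under the hypotheses of Theorem 3.1, for each $\varepsilon>0$ and all large $n$. Two choices keep the proof short. First, we spend only half of the contraction supplied by the viscosity term on $\gamma_n$. The other half forces any iterates violating (1.2) to be bounded, so nothing has to be proved about the whole sequence beforehand. Second, we describe $\Omega$ by convex inequalities, which pass directly to weak limits. This replaces both the resolvent lemmas and Opial's condition. None of the lemmas of [1], and none of the results listed above, is used in the proof.

## 2. Preliminaries

The symbols $\to$ and $\rightharpoonup$ stand for strong and weak convergence. Besides Banach's contraction principle, we use three textbook facts.

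i) A bounded sequence in $C$ has a subsequence converging weakly to a point of $C$.

ii) A convex lower semicontinuous function on $C$ is weakly lower semicontinuous.

iii) The metric projection $P_K$ onto a nonempty closed convex set $K$ is nonexpansive, and $\langle x-P_Kx,w-P_Kx\rangle\le0$ for all $x\in H$ and $w\in K$.

From now on, $A$ is continuous and monotone, $S:C\to C$ is nonexpansive, and $F$ satisfies the usual conditions for all $x,y,z\in C$:

(A₁) $F(x,x)=0$;

(A₂) $F(x,y)+F(y,x)\le0$;

(A₃) $\limsup_{t\downarrow0}F(tz+(1-t)x,y)\le F(x,y)$;

(A₄) $F(x,\cdot)$ is convex and lower semicontinuous.

As in [1], put $G(z,v)=F(z,v)+\langle Az,v-z\rangle$. The second summand satisfies (A₁) and (A₄) trivially, (A₂) because $A$ is monotone, and (A₃) because $A$ is continuous. Hence $G$ satisfies (A₁)–(A₄).

Our only lemma combines two classical observations: Minty's argument [14, 15], and the description of a fixed point set by half-spaces (see [16]).

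**Lemma 2.1** *A point $w\in C$ lies in $\Omega$ if and only if*

$$G(v,w)\le0\quad\text{and}\quad\|Sv-w\|^2-\|v-w\|^2\le0,\qquad\forall v\in C. \tag{2.1}$$

**Proof** If $w\in\Omega$, then $G(v,w)\le-G(w,v)\le0$ and $\|Sv-w\|=\|Sv-Sw\|\le\|v-w\|$.

Conversely, assume (2.1). The choice $v=w$ gives $Sw=w$. For $v\in C$ and $v_t=tv+(1-t)w$ with $0<t<1$, we have

$$0=G(v_t,v_t)\le tG(v_t,v)+(1-t)G(v_t,w)\le tG(v_t,v).$$

Thus $G(v_t,v)\ge0$, and (A₃) gives $G(w,v)\ge0$. □

Both left-hand sides in (2.1) are convex and lower semicontinuous in $w$, the second being continuous and affine. In particular, $\Omega$ is closed and convex. If $\Omega\ne\emptyset$ and $f:C\to C$ is a contraction, then $P_\Omega f$ is a contraction of $C$. Its unique fixed point $p\in\Omega$ satisfies

$$\langle f(p)-p,w-p\rangle\le0,\quad\forall w\in\Omega. \tag{2.2}$$

## 3. The main results

**Theorem 3.1** *Suppose that $C$ is a nonempty closed convex set in a real Hilbert space $H$, that $F$ satisfies* (A₁)–(A₄)*, that $A:C\to H$ is continuous and monotone, and that $S:C\to C$ is nonexpansive, with $\Omega=\operatorname{Fix}(S)\cap EP\ne\emptyset$. Let $f:C\to C$ be a contraction with constant $h\in(0,1)$. Let $\{x_n\},\{y_n\},\{z_n\}\subset C$ satisfy, for $n\ge1$,*

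$$\begin{cases}F(z_n,v)+\langle Az_n,v-z_n\rangle+\dfrac1{r_n}\langle v-z_n,z_n-x_n\rangle\ge0,\quad\forall v\in C,\\ y_n=\alpha_nf(x_n)+(1-\alpha_n)z_n,\\ x_{n+1}=\beta_nx_n+(1-\beta_n)Sy_n,\end{cases} \tag{3.1}$$

*where $\alpha_n,\beta_n\in[0,1]$, $r_n>0$, and*

(C₁) $\alpha_n\to0$;

(C₂) $\sum_n\alpha_n=\infty$;

(C₃) $\liminf_n r_n>0$;

(C₄) $0<\liminf_n\beta_n\le\limsup_n\beta_n<1$.

*Then $x_n\to p$, the unique point with $p=P_\Omega f(p)$.*

**Proof** The hypotheses and (3.1) keep their form when the origin of $H$ is moved, so we may assume $p=0$. Put

$$u=f(0),\qquad c=\frac{1-h^2}{2},\qquad D_n=(1-\alpha_n)\|x_n-z_n\|^2+\beta_n\|x_n-Sy_n\|^2.$$

Step 1. For every $n$,

$$\|x_{n+1}\|^2\le\|x_n\|^2+(1-\beta_n)\big[\,2\alpha_n\langle u,y_n\rangle-2c\alpha_n\|x_n\|^2-D_n\big]. \tag{3.2}$$

Take $v=0$ in (3.1). Since $G(z_n,0)\le0$ by (2.1), we get $\langle z_n,x_n-z_n\rangle\ge0$, that is,

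$$\|z_n\|^2\le\|x_n\|^2-\|x_n-z_n\|^2. \tag{3.3}$$

Now $y_n-\alpha_nu=\alpha_n(f(x_n)-f(0))+(1-\alpha_n)z_n$. Convexity of $\|\cdot\|^2$ and (3.3) give

$$\|y_n-\alpha_nu\|^2\le(1-2c\alpha_n)\|x_n\|^2-(1-\alpha_n)\|x_n-z_n\|^2. \tag{3.4}$$

Since $S0=0$, we also have $\|Sy_n\|^2\le\|y_n\|^2\le\|y_n-\alpha_nu\|^2+2\alpha_n\langle u,y_n\rangle$. We obtain (3.2) by inserting this and (3.4) into the identity

$$\|x_{n+1}\|^2=\beta_n\|x_n\|^2+(1-\beta_n)\big[\|Sy_n\|^2-\beta_n\|x_n-Sy_n\|^2\big].$$

Step 2. Fix $\varepsilon>0$. For all sufficiently large $n$,

$$2\alpha_n\langle u,y_n\rangle\le D_n+c\alpha_n\big(\|x_n\|^2+\varepsilon\big). \tag{3.5}$$

Suppose that (3.5) fails for infinitely many $n$. For the rest of this step we consider only those $n$. They have $\alpha_n>0$, because $D_n\ge0$. Since $\|y_n\|\le\|x_n\|+\|u\|$ by (3.4), they satisfy

$$c\big(\|x_n\|^2+\varepsilon\big)+\frac{D_n}{\alpha_n}<2\langle u,y_n\rangle\le2\|u\|\big(\|x_n\|+\|u\|\big). \tag{3.6}$$

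Comparing the quadratic and linear terms shows that these $x_n$ are bounded. Hence so are $y_n$, $z_n$, $f(x_n)$ and $D_n/\alpha_n$. By (C₁) and (C₄), it follows that

$$x_n-z_n\to0,\qquad x_n-Sy_n\to0,\qquad y_n-z_n=\alpha_n(f(x_n)-z_n)\to0, \tag{3.7}$$

and therefore $y_n-Sy_n\to0$. Along a subsequence, $y_n$ and $z_n$ converge weakly to the same point $w\in C$. For every $v\in C$, (A₂), (3.1) and (C₃) give

$$G(v,z_n)\le-G(z_n,v)\le\frac1{r_n}\langle v-z_n,z_n-x_n\rangle\to0, \tag{3.8}$$

while nonexpansiveness gives

$$\|Sv-y_n\|^2-\|v-y_n\|^2\le\|Sv-y_n\|^2-\|Sv-Sy_n\|^2\to0.$$

By weak lower semicontinuity, $w$ satisfies (2.1), so $w\in\Omega$. But then (3.6) and (2.2) yield $c\varepsilon\le2\langle u,w\rangle\le0$, a contradiction.

Step 3. We conclude that $x_n\to0$.

Put $\gamma_n=c\alpha_n(1-\beta_n)\in[0,1)$. Then $\sum\gamma_n=\infty$ by (C₂) and (C₄). Inserting (3.5) into (3.2), we find an $N$ such that, for $n\ge N$,

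$$\|x_{n+1}\|^2-\varepsilon\le(1-\gamma_n)\big(\|x_n\|^2-\varepsilon\big)\le\cdots\le\big(\|x_N\|^2-\varepsilon\big)\prod_{k=N}^n(1-\gamma_k).$$

The product tends to $0$, so $\limsup_n\|x_n\|^2\le\varepsilon$. As $\varepsilon>0$ was arbitrary, $x_n\to0$. □

The other two theorems of [1] are special cases, again without the condition $r_{n+1}-r_n\to0$.

**Theorem 3.2** *Let $C,F,S,f$ and the parameters be as in Theorem 3.1, with $K=\operatorname{Fix}(S)\cap EP(F)\ne\emptyset$. If (3.1) holds with $A=0$, then $x_n\to p$, where $p=P_Kf(p)$.*

**Proof** Apply Theorem 3.1 with $A=0$, for which $\Omega=K$. □

**Theorem 3.3** *Let $C,A,S,f$ and the parameters be as in Theorem 3.1, with $K=\operatorname{Fix}(S)\cap VI(C,A)\ne\emptyset$. If (3.1) holds with $F=0$, then $x_n\to p$, where $p=P_Kf(p)$.*

**Proof** Apply Theorem 3.1 with $F=0$, for which $\Omega=K$. □

**Remark 1** Like the theorem in [1], Theorem 3.1 concerns given sequences satisfying (3.1). That the iteration can be run from any $x_1\in C$ is classical [3, 15]: if $G$ satisfies (A₁)–(A₄), $r>0$ and $x\in H$, then some $z\in C$ satisfies $G(z,v)+r^{-1}\langle v-z,z-x\rangle\ge0$ for all $v\in C$. The convergence proof uses neither this result nor the uniqueness of $z$.

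**Remark 2** The same proof works if (C₁)–(C₄) are replaced by the weaker requirements that $\beta_n>0$ for large $n$ and

$$\frac{\alpha_n}{\beta_n}\to0,\qquad\frac{\alpha_n}{r_n^2}\to0,\qquad\sum_n\alpha_n(1-\beta_n)=\infty.$$

Indeed, (C₁)–(C₄) were used only for (3.7), (3.8) and $\sum\gamma_n=\infty$. The first requirement implies $\alpha_n\to0$. Along the indices of Step 2 we have $D_n=O(\alpha_n)$, so $\|x_n-z_n\|^2=O(\alpha_n)$ and $\|x_n-Sy_n\|^2=O(\alpha_n/\beta_n)$. These bounds give (3.7) and (3.8), and the last requirement gives $\sum\gamma_n=\infty$. The ratio $\alpha_n/r_n^2$ also appears in [17], where vanishing resolvent parameters are studied for a related iteration.
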